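\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Cu}{\mathbf{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\toP}{\overset{\mathbb{P}}{\longrightarrow}}

\begin{document}

\title{A fixed-domain dichotomy for max-stable\\ Brown-Resnick random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One realization of a random field on a bounded domain usually leaves some parameters undetermined. We consider Brown-Resnick random fields whose semi-variogram is the sum of an arbitrary continuous semi-variogram and a nugget $\tau^2\geq0$, and whose generalized extreme value margins vary continuously in space. All these quantities are unknown, and one realization is observed at a dense sequence of sites in a cube of $\R^d$. We prove that the law of the observations is orthogonal to every other law of the family if and only if the field is not sample continuous, that is, if and only if $\tau>0$ or the underlying Gaussian field is locally unbounded. The realization then determines the margins, the semi-variogram at all lags of the cube and, at any given point, the ranked values of all the spectral functions. For $\tau>0$, under H\"older conditions and for well-spread sites, we construct estimators from $N$ observations. Their errors are at most of order $\exp(-c\tau\sqrt{\log N})$ for the margins and $(\log N)^{-1/4}$ for the semi-variogram. A local lower bound shows that, for return levels, the first rate is sharp up to the value of $c$.

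\medskip
\noindent\textit{AMS (2020):} 62G32, 62M30, 60G70, 60G15, 60G30.
\end{abstract}

\section{Introduction}

Max-stable random fields describe maps of maxima, such as the largest daily rainfall of a year at each point of a region. When a single map is observed at more and more sites, the first statistical question is which features of the model can be learned at all. For Gaussian random fields this question has a classical theory. In this paper we find the Brown-Resnick random fields for which the answer is that every feature can be learned. We begin by reviewing the Gaussian results and the work on max-stable random fields.

\subsection{Microergodicity for Gaussian random fields}

In the fixed-domain, or infill, framework, the sites become dense in a bounded set. A parameter is microergodic if two laws with different values of it are orthogonal (Stein (1999)). This is necessary for consistent estimation, and it fails in the standard models. For a Mat\'ern covariance in dimension $d\leq3$, Zhang (2004) proved that neither the variance nor the range is microergodic, so that even the marginal distribution cannot be recovered. Anderes (2010) showed that both can be estimated when $d\geq5$. Adding a nugget, that is, an independent Gaussian noise with fixed variance at each site, does not change which laws are equivalent (Stein (1999), Chapter 4; Tang et al. (2021)).

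\subsection{Max-stable random fields under fixed-domain asymptotics}

A Brown-Resnick random field (Kabluchko et al. (2009)) is the pointwise maximum of infinitely many log-Gaussian spectral functions. Robert (2020) studied its power variations in dimension one. Chenavier and Robert (2022, 2025) considered planar fields built from fractional Brownian fields, with known margins and Poisson sampling. They studied composite likelihood estimators of the scale and Hurst parameters, and obtained limits that involve local times of differences of spectral functions. They point out that these limits cannot be used for inference, because the spectral functions are hidden.

These papers deal with parameters that govern the small increments of a continuous field. In such a field only finitely many spectral functions reach the maximum on a compact set (see Dombry and \'Eyi-Minko (2013)). The quantities of main interest in extreme value analysis are return levels and extremal dependence between distant sites. By analogy with the Gaussian case, one would expect them to require replications in time or a growing domain.

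\subsection{Contributions of the paper}

We work with a nonparametric family in any dimension. The semi-variogram is any continuous semi-variogram plus a possible nugget, and the three marginal parameters are any continuous functions. Our main result (Theorem \ref{th:dichotomy}) is a dichotomy.

If the field is sample continuous, multiplying it by a constant on the Fr\'echet scale gives an equivalent law, so that no return level is microergodic. In every other case, one realization determines the whole law on the domain. It also determines, at any given point, the ranked values of the infinitely many hidden spectral functions. In particular, an arbitrarily small nugget makes the return levels, the variance and the range of a Mat\'ern Brown-Resnick model microergodic. Noise can add information here because it enters before the maximum is taken.

The proof has three steps. First we describe the occupation measure of an unbounded Gaussian field on small balls, with no assumption on the shape of its semi-variogram (Theorem \ref{th:gauss}). Second we deduce that the sets where the Brown-Resnick field is unusually low and unusually high encode all the spectral values (Theorem \ref{th:max}). With a nugget, the local distribution of the observations plays this role. Third we read the margins and the semi-variogram from the spectral values far below the maximum. For fields with a nugget, under regularity assumptions, we then make the argument quantitative (Theorem \ref{th:rates}).

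Several ideas come from elsewhere. Theorem \ref{th:gauss} is an occupation measure analogue of Dvoretzky's theorem in the form of Milman (1971). Its proof uses hypercontractivity to produce many nearly disjoint high sets, in the spirit of the multiple valleys of Chatterjee (2014). For a pure nugget, the product formula (\ref{eq:G}) below is the conditionally i.i.d.\ representation of an exchangeable max-stable sequence (see Mai (2020)). Reich and Shaby (2012) use a nugget of Fr\'echet type, for which the corresponding product depends on the spectral values only through one sum.

\medskip
Section 2 presents the random fields and three preliminary propositions. Section 3 describes the sampling scheme and the estimators. Section 4 contains the main results and Section 5 the proofs.

\section{The max-stable Brown-Resnick random fields}

\subsection{Definition of the random fields}

Let $\Cu=(-1/2,1/2)^d$, $d\geq1$. Let $W$ be a measurable centered Gaussian field on $\R^d$ with $W(0)=0$ and $\mathrm{var}(W(x)-W(x'))=2\gamma(x-x')$, where $\gamma$ is continuous. Let $U_1>U_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $u^{-2}\mathrm{d}u$, let $(W_i)$ be copies of $W$, and let $(\epsilon_i(x))_{i,x}$ be standard Gaussian variables, all these objects being independent. For $\tau\geq0$, set
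\begin{equation}
Z_i(x)=\log U_i+W_i(x)-\gamma(x),\qquad
\log\eta(x)=\bigvee_{i\geq1}\left(Z_i(x)+\tau\epsilon_i(x)-\tau^2/2\right).
\end{equation}
Then $\eta$ is the stationary Brown-Resnick field with unit Fr\'echet margins and semi-variogram $\gamma(x)+\tau^2\I[x\neq0]$. We refer to the $Z_i$ as the spectral functions. We write $\Phi$ and $\varphi$ for the standard Gaussian distribution function and density, and $\bar\Phi=1-\Phi$. Two sites with semi-variogram value $g$ have extremal coefficient $2\Phi(\sqrt{g/2})$.

Let $\mu$, $s>0$ and $\xi$ be continuous functions on $\Cu$. The observed field is
\[
X(x)=h_x(\log\eta(x)),\qquad h_x(t)=\mu(x)+s(x)\frac{e^{\xi(x)t}-1}{\xi(x)},
\]
where the fraction equals $t$ if $\xi(x)=0$. Let $T_x$ be the inverse of $h_x$, extended by $-\infty$ below and by $+\infty$ above the interval $h_x(\R)$. Then $X(x)$ has the generalized extreme value distribution function $F_x=\exp(-e^{-T_x})$, and the values $h_x(t)$ are its return levels. The parameter is $\theta=(\tau,\gamma,\mu,s,\xi)$. We identify two semi-variograms that agree on $\Cu-\Cu$.

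\subsection{Three types of sample paths}

By Belyaev's alternative, either $W$ has a continuous version, or its supremum over any given countable dense subset of a ball is a.s.\ $+\infty$ (Belyaev (1961), It\^o and Nisio (1968); see Section 5.3 of Marcus and Rosen (2006)). The result is often stated for stationary fields. Our case reduces to that one by removing the low frequencies of $W$, which form a smooth field. Each $\theta$ therefore has exactly one of the following types:
\begin{itemize}
\item[(C)] $\tau=0$ and $W$ has a continuous version;
\item[(U)] $\tau=0$ and $W$ is unbounded on every ball;
\item[(N)] $\tau>0$.
\end{itemize}
The field $\eta$ has a continuous version only for type (C), which includes the fractional and Mat\'ern models without nugget. By the Dudley-Fernique criterion, $\gamma(x)=\{\log(1+\|x\|^{-2})\}^{-b}$ with $0<b\leq1$ and $\tau=0$ is of type (U).

\subsection{The ranked spectral values}

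Let $z(x)=(z_i(x))_{i\geq1}$ be the decreasing rearrangement of $(Z_i(x))_{i\geq1}$. Fix $x_0$ and relabel the spectral functions according to their values at $x_0$. Then
\begin{equation}
Z_i(x)=z_i(x_0)+V_i(x)-\gamma(x-x_0),\label{eq:rep}
\end{equation}
where $z(x_0)$ is a Poisson process with intensity $e^{-t}\mathrm{d}t$ and the $V_i$ are i.i.d.\ copies of $W-W(x_0)$, independent of $z(x_0)$. This is the stationarity property of Kabluchko et al. (2009). It follows from tilting the law of $W$ by $e^{W(x_0)-\gamma(x_0)}$.

Since the $e^{-z_i(x_0)}$ are the partial sums of standard exponential variables, $z(x_0)$ belongs a.s.\ to the set $\mathcal{Z}$ of non-increasing sequences such that
\[
[z]:=\sup_{i\geq1}i^{1/3}|z_i+\log i|<\infty .
\]
For $v>0$, $z\in\mathcal Z$ and $g\geq0$, define
\[
S_v(t;z)=\sum_{i\geq1}\bar\Phi\Big(\frac{t-z_i}{v}+\frac v2\Big),\qquad
q(v,g)=4\Phi\Big(\sqrt{(v^2+g)/2}\Big)-4\Phi\big(v/\sqrt2\big).
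\]
The first quantity is a smoothed count of the values above $t$. The second is strictly increasing in $g$. The next proposition shows that the ranked values at two sites determine the semi-variogram, without any knowledge of how they are paired.

\begin{proposition}\label{pr:vario}
For $x,x'\in\Cu$, $v>0$ and $K\geq1$, let
\[
Q_K=\frac1K\sum_{k=1}^Ke^{-k}\big\{S_v(-k;z(x))-S_v(-k;z(x'))\big\}^2 .
\]
Then $\E[Q_K]=q(v,\gamma(x-x'))$ and $\mathrm{var}(Q_K)\leq 30/K$.
\end{proposition}

\subsection{Local distribution functions}

Let $G_x$ be the conditional distribution function of $X(x)$ given $(Z_i)_{i\geq1}$. It can be approximated from nearby observations.

\begin{proposition}\label{pr:local}
Let $\hat G$ be the empirical distribution function of the values of $X$ at $n$ distinct sites $x_1,\dots,x_n\in\Cu$. For $x\in\Cu$ and $y\in\R$,
\[
\E|\hat G(y)-G_x(y)|\leq n^{-1/2}+\max_{j\leq n}\left\{|F_{x_j}(y)-F_x(y)|+\gamma(x_j-x)^{1/2}\right\}.
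\]
\end{proposition}

If $\tau=0$, then $G_x(y)=\I[X(x)\leq y]$. To describe the case $\tau>0$, call \textit{local state} a vector $\omega=(\tau,\mu,s,\xi,z)$ with $\tau,s>0$, $\mu,\xi\in\R$ and $z\in\mathcal Z$. Let $h$ and $T$ be the maps associated with $(\mu,s,\xi)$, and set
\begin{equation}
G_\omega(y)=\prod_{i\geq1}\Phi\Big(\frac{T(y)-z_i}{\tau}+\frac\tau2\Big).\label{eq:G}
\end{equation}
Then $G_x=G_{\omega(x)}$, where $\omega(x)=(\tau,\mu(x),s(x),\xi(x),z(x))$. Let $\Omega_K$ be the set of local states for which $\tau$, $1/\tau$, $s$, $1/s$, $|\mu|$, $|\xi|$ and $[z]$ are at most $K$. This set is compact for coordinatewise convergence, and $\omega\mapsto G_\omega$ is continuous on it for the uniform norm.

\begin{proposition}\label{pr:inverse}
(i) The map $\omega\mapsto G_\omega$ is injective.

(ii) There is an absolute constant $c_0>0$ with the following property. Fix $(\tau,\mu,s,\xi)$. For almost every $z$ under the Poisson law and every $K$ such that $\omega\in\Omega_K$, there is $\varepsilon_0>0$ such that, if $0<\varepsilon\leq\varepsilon_0$, $\tilde\omega\in\Omega_K$ and $\|G_{\tilde\omega}-G_\omega\|_\infty\leq\varepsilon$, then
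\[
|\tilde\tau-\tau|+|\tilde\mu-\mu|+|\tilde s-s|+|\tilde\xi-\xi|\leq e^{-r},\qquad
\max_{1\leq k\leq r}e^{-k/2}|S_{\tilde\tau}(-k;\tilde z)-S_\tau(-k;z)|\leq e^{-r},
\]
where $r=c_0\tau\sqrt{\log(1/\varepsilon)}$.
\end{proposition}

\section{The minimum distance approach}

\subsection{The sampling scheme}

We fix a dense sequence $(x_j)_{j\geq1}$ of distinct sites in $\Cu$. We denote by $\PP_\theta$ the law of the data $(X(x_j))_{j\geq1}$, and by $\PP^N_\theta$ the law of the first $N$ observations. The dichotomy needs nothing more. For the rates of convergence we use two further assumptions.
\begin{itemize}
\item[(A1)] For a known $\beta\in(0,1]$, the functions $\mu,s,\xi$ are $\beta$-H\"older and $\gamma(x)=O(\|x\|^{2\beta})$ as $x\to0$.
\item[(A2)] For each point $x$ at which we estimate, the $\lceil\sqrt N\rceil$ sites closest to $x$ among $x_1,\dots,x_N$ lie within distance $O(N^{-1/(2d)})$ of $x$.
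\end{itemize}
The fractional semi-variogram $\sigma^2\|x\|^\alpha/2$ satisfies the condition on $\gamma$ for any $\beta\leq\alpha/2$. Assumption (A2) holds for nested grids. It also holds for almost every sequence of i.i.d.\ uniform sites, which covers Poisson sampling.

\subsection{The estimators}

The following estimators are intended for type (N). Let $\hat G_{N,x}$ be the empirical distribution function of the observations at the $\lceil\sqrt N\rceil$ sites in (A2), and set
\[
\varepsilon_N=N^{-\beta/(12d)},\qquad c=c_0\sqrt{\beta/(13d)} .
\]
Take the smallest integer $K$ for which some $\omega\in\Omega_K$ satisfies $\|G_\omega-\hat G_{N,x}\|_\infty\leq\varepsilon_N$, or $K=1$ if there is none. Let
\[
\hat\omega(x)=(\hat\tau(x),\hat\mu(x),\hat s(x),\hat\xi(x),\hat z(x))
\]
be a measurable minimizer of this distance over $\Omega_K$. For two points $x,x'$, let $K_N=\lceil c\hat\tau(x)\sqrt{\log N}\rceil$, and define $\hat\gamma(x,x')$ as the solution $g$ of
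\begin{equation}
q(\hat\tau(x),g)=\frac1{K_N}\sum_{k=1}^{K_N}e^{-k}\big\{S_{\hat\tau(x)}(-k;\hat z(x))-S_{\hat\tau(x')}(-k;\hat z(x'))\big\}^2,\label{eq:gammahat}
\end{equation}
or as $0$ if there is no solution.

\section{Main results}

We first consider independent unbounded Gaussian fields, and then the Brown-Resnick field built from them. Next we state the dichotomy, and finally the properties of the estimators. In Sections 4.1 and 4.2, a point $x_0\in\Cu$ is fixed, $z=z(x_0)$, and $\nu_n$ is the uniform probability measure on the ball with center $x_0$ and radius $1/n$. We write $\nu_n\{f\in A\}$ for $\nu_n(\{x:f(x)\in A\})$.

\subsection{Occupation measures of unbounded Gaussian random fields}

\begin{theorem}\label{th:gauss}
Assume that $W$ has no continuous version, and let $V_1,V_2,\dots$ be as in (\ref{eq:rep}). For every $R>0$ there are deterministic numbers $p_n(R)>0$ such that, for every $k\geq1$ and every Borel set $A\subset\R^k$, as $n\to\infty$,
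\[
\frac{\nu_n\{(V_1,\dots,V_k)\in A\}}{p_n(R)}\toP
\begin{cases}
\infty&\text{if the interior of $A$ meets }\{v:\|v\|<R\},\\
0&\text{if the closure of $A$ does not meet }\{v:\|v\|\leq R\}.
\end{cases}
\]
\end{theorem}

The sequence $p_n(R)$ depends on $\gamma$, and we make no attempt to compute it. What matters is that the comparison between two sets depends only on their Euclidean distances to the origin.

\subsection{Occupation measures of the Brown-Resnick random field}

The event that all the spectral functions lie below a level $a$ corresponds to an orthant. Its distance to the origin is
\[
D(a)=\Big(\sum_{i\geq1}(z_i-a)_+^2\Big)^{1/2}.
\]

\begin{theorem}\label{th:max}
Assume that $\theta$ is of type (U). For all real $a<b$, as $n\to\infty$,
\[
\I\big[\nu_n\{\log\eta<a\}>\nu_n\{\log\eta>b\}\big]\toP\I\big[D(a)<b-z_1\big].
\]
\end{theorem}

The left-hand side involves only the field $\eta$. The right-hand side does not involve $\gamma$, and the second derivative of $D^2$ jumps at each $z_i$. This is how the hidden values become visible.

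\subsection{Microergodicity of the parameters}

For $t\in\R$, let $\theta^t$ be obtained from $\theta$ by replacing $h_x$ with $h_x(\cdot+t)$, that is, $\mu(x)$ with $h_x(t)$ and $s(x)$ with $s(x)e^{\xi(x)t}$. This amounts to multiplying $\eta$ by $e^t$. If $t\neq0$, every return level is changed.

\begin{theorem}\label{th:dichotomy}
(i) If $\theta$ is of type (U) or (N), then $\PP_\theta$ and $\PP_{\theta'}$ are orthogonal for every $\theta'\neq\theta$, of any type. Moreover, for every $x\in\Cu$, the whole sequence $z(x)$ is a.s.\ equal to a measurable function of the data. The same function can be used for all the members of any given countable set of parameters of types (U) and (N).

(ii) If $\theta$ is of type (C), then $\PP_\theta$ and $\PP_{\theta^t}$ are equivalent for every $t\in\R$. Moreover, for every $x\in\Cu$, $z_2(x)$ is not a.s.\ equal to a measurable function of the data.
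\end{theorem}

Consider for instance two Mat\'ern models in dimension $d\leq3$ that have different ranges but equivalent Gaussian laws, as in Zhang (2004), and give them the same margins. Without nugget, the two Brown-Resnick laws are equivalent (see the proof of (ii)). With any common nugget $\tau>0$ they are orthogonal, whereas the Gaussian laws remain equivalent.

Consider also the fractional model of Chenavier and Robert (2022), with a nugget added. The functions $z_i(\cdot)$ are continuous, so the data determine them on all of $\Cu$. The sum of the occupation measures that define their local times gives the interval $(-\varepsilon,\varepsilon)$ a mass equal to the volume of $\{x:z_1(x)-z_2(x)<\varepsilon\}$. In the presence of a nugget this mass is thus a function of the data, for every $\varepsilon>0$.

\subsection{Asymptotic properties of the estimators}

\begin{theorem}\label{th:rates}
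Assume that $\tau>0$ and that (A1) holds, and let $x,x'\in\Cu$.

(i) If (A2) holds at $x$ and $x'$, then, as $N\to\infty$,
\begin{gather*}
|\hat\tau(x)-\tau|+|\hat\mu(x)-\mu(x)|+|\hat s(x)-s(x)|+|\hat\xi(x)-\xi(x)|=O_\PP\big(e^{-c\tau\sqrt{\log N}}\big),\\
\hat\gamma(x,x')-\gamma(x-x')=O_\PP\big((\log N)^{-1/4}\big).
\end{gather*}

(ii) Let $t_N=(\log N)^{-1}e^{-\tau\sqrt{(\log N)/2}}$. For any sequence of sites, the total variation distance between $\PP_\theta^N$ and $\PP^N_{\theta^{t_N}}$ tends to $0$. Hence no estimator of a given return level at $x$ has an error $o_\PP(t_N)$ under both $\theta$ and $\theta^{t_N}$.
\end{theorem}

For return levels, the upper and the lower bound both have an exponent proportional to $\tau\sqrt{\log N}$. The error decreases faster than any power of $1/\log N$, and no polynomial rate is possible locally uniformly. Both bounds improve when the nugget grows.

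These rates describe the information contained in one map, and are too slow to be of direct use at ordinary sample sizes. We do not know the best constant in the exponent, nor whether the rates for $\tau$, $\xi$ and $\gamma$ can be improved. For type (U) we prove orthogonality, but we give no estimator that is consistent over the whole class.

\section{Proofs}

We write $\Lambda$ for the intensity measure of the Poisson process $\{Z_i\}$. We will use the following fact twice. If two marginal transformations $h$ and $\tilde h$ have the same range, then on this range
\begin{equation}
\tilde T=\lambda T+\lambda'\qquad\text{for some }\lambda>0,\ \lambda'\in\R.\label{eq:affine}
\end{equation}
Indeed, $T$ and $\tilde T$ are affine in $y$ if the range is $\R$, and affine in $\log|y-y_*|$ if it has a finite endpoint $y_*$.

\subsection{Proofs of Propositions \ref{pr:vario} and \ref{pr:local}}

\begin{proof}[Proof of Proposition \ref{pr:vario}]
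Let $a_k(t)=\PP[t+v\epsilon-v^2/2>-k]$, with $\epsilon$ standard Gaussian, and let
\[
f_k(Z)=e^{-k/2}\{a_k(Z(x))-a_k(Z(x'))\}.
\]
Then $Q_K=K^{-1}\sum_{k\leq K}I_k^2$, where $I_k=\sum_if_k(Z_i)$. We have $\int a_k(Z(x))\mathrm{d}\Lambda=e^k$, and the formula for the extremal coefficient gives
\[
\int a_k(Z(x))a_k(Z(x'))\,\mathrm{d}\Lambda=e^k\Big\{2-2\Phi\Big(\sqrt{(v^2+\gamma(x-x'))/2}\Big)\Big\},
\]
also when $x=x'$. Hence $\E[I_k]=0$ and $\E[I_k^2]=\int f_k^2\mathrm{d}\Lambda=q(v,\gamma(x-x'))$. Furthermore, $|f_k|\leq e^{-k/2}$ and $\int|f_k|\mathrm{d}\Lambda\leq2e^{k/2}$. For $k\leq l$, the cumulant formula for Poisson sums yields
\[
\mathrm{cov}(I_k^2,I_l^2)=\int f_k^2f_l^2\,\mathrm{d}\Lambda+2\Big(\int f_kf_l\,\mathrm{d}\Lambda\Big)^2\leq10e^{-(l-k)} .
\]
Summing over $k$ and $l$ gives the bound on the variance.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:local}]
Given $(Z_i)$, the observations are independent with distribution functions $G_{x_j}$. This accounts for the term $n^{-1/2}$, and it remains to bound $\E|G_{x'}(y)-G_x(y)|$.

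Let $M(\cdot)=\bigvee_i(Z_i(\cdot)+\tau\epsilon_i-\tau^2/2)$, with the same noise $\epsilon_i$ at all sites. The points $\log U_i+\tau\epsilon_i-\tau^2/2$ again form a Poisson process with intensity $e^{-t}\mathrm{d}t$, so $e^M$ is a Brown-Resnick field with semi-variogram $\gamma$. Also, $G_x(y)=\PP[M(x)\leq T_x(y)\mid(Z_i)]$.

The symmetric difference of $\{M(x')\leq T_{x'}(y)\}$ and $\{M(x')\leq T_x(y)\}$ has probability $|F_{x'}(y)-F_x(y)|$. Put $u=e^{-T_x(y)}$ and $\vartheta=2\Phi(\sqrt{\gamma(x'-x)/2})$. The symmetric difference of $\{M(x')\leq T_x(y)\}$ and $\{M(x)\leq T_x(y)\}$ has probability $2(e^{-u}-e^{-\vartheta u})\leq\vartheta-1\leq\gamma(x'-x)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:gauss}}

We use two properties of a centered Gaussian element $V$ of a separable Hilbert space. The first is the isoperimetric inequality (Borell (1975)): if $\PP[V\in A]\geq1/2$ and $B$ is the unit ball of the Cameron-Martin space, then $\PP[V\notin A+tB]\leq e^{-t^2/2}$. The second is hypercontractivity (Nelson (1973)): if $V'$ is an independent copy of $V$, $0\leq r\leq1$ and $0\leq f\leq1$, then
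\begin{equation}
\E\big[f(V)f(rV+\sqrt{1-r^2}V')\big]\leq\|f(V)\|_{1+r}^2\leq(\E[f(V)])^{2/(1+r)}.\label{eq:hyper}
\end{equation}

\begin{lemma}\label{le:steep}
Let $\nu$ be a probability measure on a ball, and let $V$ be a measurable centered Gaussian field on this ball with variance at most $\sigma^2$. Let $m(b)$ be the smallest median of $\nu\{V>b\}$.

(i) For $b\in\R$ and $u>0$, each of the events $\{\nu\{V>b-u\}<m(b)\}$ and $\{\nu\{V>b+u\}>m(b)\}$ has probability at most $e^{-u^2/(2\sigma^2)}$.

(ii) For $\delta>0$ and an integer $L\geq1$, there is $\sigma_0>0$, depending only on $\delta$ and $L$, such that $\sigma\leq\sigma_0$ implies $m(b+\delta)\leq m(b)/L$ for all $b\geq0$.
\end{lemma}

\begin{proof}
(i) View $V$ as an element of $L^2(\nu)$. The functions in its Cameron-Martin unit ball are bounded by $\sigma$. It suffices to apply the isoperimetric inequality, with $t=u/\sigma$, to the sets $\{v:\nu\{v>b\}\geq m(b)\}$ and $\{v:\nu\{v>b\}\leq m(b)\}$.

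(ii) We may assume that $p=m(b+\delta)>0$. Put $b'=b+\delta/2$ and $\rho=1-\delta/(4b')\in[1/2,1)$, so that $\rho b'=b+\delta/4$. Put also $\chi=e^{-\delta^2/(32\sigma^2)}$. Take independent copies $V'_0,\dots,V_L'$ of $V$, independent of $V$, and set
\[
V^l=\rho V+\sqrt{1-\rho^2}\,V_l',\qquad
f_l(x)=\I[V^l(x)>b']\min\Big(1,\frac{p}{\nu\{V^l>b'\}}\Big).
\]
Then $0\leq f_l\leq1$ and $\int f_l\mathrm{d}\nu\leq p$. We show that the $f_l$ have mass close to $p$, are almost supported by $\{V>b\}$, and almost do not overlap.

First, by (i) with $u=\delta/2$, we have $\E[p-\int f_l\mathrm{d}\nu]\leq p\chi$.

Second, the field $V-\rho V^l$ is independent of $V^l$ and has variance at most $\sigma^2$. If $f_l(x)>0$ and $V(x)\leq b$, its value at $x$ is below $-\delta/4$. Hence $\E\int f_l\I[V\leq b]\mathrm{d}\nu\leq p\chi$.

Third, let $k\neq l$. We apply (\ref{eq:hyper}) with $r=\rho^2$ to the Gaussian element $(V^l(x),V^l)$ of $\R\times L^2(\nu)$. Since $2/(1+\rho^2)\geq2-\rho$ and $\E[f_l(x)]\leq e^{-b'^2/(2\sigma^2)}$, we get
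\[
\E[f_k(x)f_l(x)]\leq\E[f_l(x)]\exp\Big(-\frac{b'^2}{2\sigma^2}\cdot\frac{\delta}{4b'}\Big)\leq\chi\,\E[f_l(x)].
\]
Hence $\E\int f_kf_l\mathrm{d}\nu\leq p\chi$.

By Bonferroni's inequality, $\sum_lf_l-\sum_{k<l}f_kf_l\leq1$, and therefore
\[
\I[V>b]\geq\sum_lf_l-\sum_lf_l\I[V\leq b]-\sum_{k<l}f_kf_l .
\]
Integrating, we obtain $\nu\{V>b\}\geq(L+1)p-Y$, where $Y\geq0$ and $\E[Y]\leq3(L+1)^2p\chi$. If $3(L+1)^2\chi<1/2$, Markov's inequality gives $\nu\{V>b\}\geq Lp$ with probability larger than $1/2$. Thus $m(b)\geq Lp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
We apply Lemma \ref{le:steep} to $\nu_n$ and $V_1$, with $\sigma_n^2=2\sup_{\|x\|\leq1/n}\gamma(x)\to0$. Denote the medians by $m_n$, and set $p_n(R)=m_n(R)$. An independent i.i.d.\ sequence with law $\nu_n$ is a.s.\ dense in the ball, so $V_1$ is a.s.\ unbounded above along it. Hence $\nu_n\{V_1>R\}>0$ a.s., and $p_n(R)>0$.

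Let $b>0$, $b\neq R$, and compare $\nu_n\{V_1>b\}$ with $m_n((b+R)/2)$. The two parts of the lemma give
\begin{equation}
\nu_n\{V_1>b\}/p_n(R)\toP\infty\ \text{ if }b<R,\qquad \nu_n\{V_1>b\}/p_n(R)\toP0\ \text{ if }b>R.\label{eq:onedim}
\end{equation}
Write $\mathbf V=(V_1,\dots,V_k)$. For each unit vector $e$, the field $\langle e,\mathbf V\rangle$ has the law of $V_1$. If $b>R$, finitely many half-spaces $\{\langle e,v\rangle>(b+R)/2\}$ cover $\{\|v\|>b\}$. Hence $\nu_n\{\|\mathbf V\|>b\}=o_\PP(p_n(R))$, which proves the second case.

In the first case, choose an interior point $w$ of $A$ with $0<R':=\|w\|<R$. For small $\delta>0$, $A$ contains the cap
\[
\{v:\langle w/R',v\rangle>R'-\delta,\ \|v\|\leq R'+\delta\}.
\]
By (\ref{eq:onedim}) and the second case, both applied with $R'$, the occupation measure of this cap divided by $p_n(R')$ tends to infinity in probability. Finally $p_n(R')\geq p_n(R)$.
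\end{proof}

\subsection{Proof of Theorem \ref{th:max}}

We use (\ref{eq:rep}) and condition on $z$. The drift $\gamma(x-x_0)$ lies in $[0,\sigma_n^2/2]$ on the support of $\nu_n$. Fix $R>0$ and write $p_n=p_n(R)$. We prove four limits in probability.

\medskip
\noindent(a) \textit{If $b-z_1<R$, then $\nu_n\{\log\eta>b\}/p_n\to\infty$.} For small $\delta>0$ and large $n$, the set contains $\{V_1>b-z_1+\delta\}$, and Theorem \ref{th:gauss} applies.

\medskip
\noindent(b) \textit{If $b-z_1>R$, then $\nu_n\{\log\eta>b\}/p_n\to0$.} Let $\delta=(b-z_1-R)/2$ and $k_i=1+\lfloor(z_1-z_i)/(2\delta)\rfloor$. Then $b-z_i\geq R+2k_i\delta$ and $k_i\sim(\log i)/(2\delta)$. Fix $L$. By Lemma \ref{le:steep}, for large $n$,
\[
\nu_n\{\log\eta>b\}\leq\sum_i\nu_n\{V_i>R+2k_i\delta\}\leq\sum_im_n(R+k_i\delta)\leq p_n\sum_iL^{-k_i},
\]
outside an event of probability at most $\sum_ie^{-k_i^2\delta^2/(2\sigma_n^2)}$. This probability tends to $0$, and $\sum_iL^{-k_i}\to0$ as $L\to\infty$.

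\medskip
\noindent(c) \textit{If $D(a)>R$, then $\nu_n\{\log\eta<a\}/p_n\to0$.} Choose $k$ with $z_{k+1}<a-1$, and $\delta>0$ with $D(a+\delta)>R$. For large $n$, $\log\eta<a$ implies $V_i\leq a+\delta-z_i$ for all $i\leq k$. This orthant is at distance $D(a+\delta)$ from the origin, and Theorem \ref{th:gauss} applies.

\medskip
\noindent(d) \textit{If $D(a)<R$, then $\nu_n\{\log\eta<a\}/p_n\to\infty$.} With $k$ as in (c), let $E=\{x:V_i(x)<a-z_i\text{ for all }i\leq k\}$. Theorem \ref{th:gauss} gives $\nu_n(E)/p_n\to\infty$. Given $V_1,\dots,V_k$, the expected measure of $E\cap\{\log\eta\geq a\}$ is at most
\[
\nu_n(E)\sum_{i>k}e^{-(a-z_i)^2/(2\sigma_n^2)}.
\]
The sum tends to $0$, and we conclude by Markov's inequality.

\medskip
The quantity $D(a)-(b-z_1)_+$ is strictly increasing in $z_1$, and $z_1$ has a density given $(z_i)_{i\geq2}$. Hence
\begin{equation}
D(a)\neq(b-z_1)_+\quad\text{a.s.}\label{eq:null}
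\end{equation}
Choose $R$ strictly between these two numbers. If $D(a)$ is the smaller one, (b) and (d) show that the indicator tends to $1$. Otherwise (a) and (c) show that it tends to $0$. Integrating over $z$ completes the proof. \qed

\subsection{Proof of Proposition \ref{pr:inverse}}

For a local state $\omega$, we use the variable $u=T(y)/\tau+\tau/2$, and we set
\[
w_i=z_i/\tau,\qquad\Pi(u)=\prod_i\Phi(u-w_i),\qquad H(u)=\sum_i\bar\Phi(u-w_i).
\]
Thus $G_\omega(y)=\Pi(u)$ and $S_\tau(t;z)=H(t/\tau+\tau/2)$. A tilde denotes the same objects for $\tilde\omega$.

We start with some bounds that are uniform over $\Omega_K$. The counting function $n(t)=|\{i:z_i>t\}|$ satisfies $n(t)\leq Ce^{-t}$ and $|n(t)-e^{-t}|\leq Ce^{-2t/3}$ for all real $t$. Moreover,
\[
H(u)=\int n(\tau(u-v))\varphi(v)\,\mathrm{d}v,\qquad -H'(u)=\int n(\tau(u-v))v\varphi(v)\,\mathrm{d}v .
\]
It follows that, for real $u$,
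\begin{equation}
H(u)=e^{-\tau u+\tau^2/2}+O(e^{-2\tau u/3}),\qquad0\leq\Pi'(u)\leq-H'(u)\leq Ce^{-\tau u}.\label{eq:H}
\end{equation}
For $b\geq0$ we have $\bar\Phi(a+b)\leq\bar\Phi(a)e^{-ab-b^2/2}$. Taking $a=u-w_1$ and $b=w_1-w_i$, we see that $H(u)/\bar\Phi(u-w_1)$ is bounded for $u\geq w_1$, and tends to the multiplicity of $w_1$ as $u\to\infty$. Finally, integrating $\varphi$ along a horizontal line gives $|\bar\Phi(a+\mathrm ib)|\leq e^{b^2/2}\bar\Phi(a)$ for real $a,b$. Hence $H$ and $\Pi$ are entire, and
\begin{equation}
\sum_i|\bar\Phi(a+\mathrm ib-w_i)|\leq\exp\big(b^2/2-a_+^2/2+C|a|+C\big).\label{eq:complex}
\end{equation}

\begin{proof}[Proof of (i)]
Suppose that $G_\omega=G_{\tilde\omega}$. The set $\{0<G_\omega<1\}$ is the range of $h$. By (\ref{eq:affine}), $\tilde u=\lambda u+\lambda'$ for some $\lambda>0$ and $\lambda'$, so that $\Pi(u)=\tilde\Pi(\lambda u+\lambda')$. As $u\to\infty$,
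\[
\log(1-\Pi(u))=-(u-w_1)^2/2+O(\log u).
\]
Therefore $\lambda=1$ and $\tilde w_1=w_1+\lambda'$. We cancel the first factors and repeat the argument, which gives $\tilde w_i=w_i+\lambda'$ for all $i$. Since $w_i=-(\log i)/\tau+o(1)$ and $\tilde w_i=-(\log i)/\tilde\tau+o(1)$, we get $\tilde\tau=\tau$ and $\lambda'=0$. Hence $\tilde z=z$ and $\tilde T=T$.
\end{proof}

\begin{proof}[Proof of (ii)]
It suffices to prove that the bounds eventually hold along any sequence of admissible pairs $(\varepsilon,\tilde\omega)$ with $\varepsilon\to0$. By compactness and (i), $\tilde\omega\to\omega$ along such a sequence. Constants may now depend on $\omega$ and $K$. Define $\ell>0$ by $\varepsilon=e^{-12\ell^2}$.

\medskip
\noindent\textit{Step 1: the variables $u$ and $\tilde u$ almost differ by a constant.}
Let $y(u)=h(\tau u-\tau^2/2)$, which is an entire function, and let $\psi(u)=\tilde T(y(u))/\tilde\tau+\tilde\tau/2$. On any fixed disc, $\psi$ is eventually holomorphic and converges uniformly to the identity. Since $y'=\tau\{s+\xi(y-\mu)\}$, we have
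\begin{equation}
\frac1{\psi'(u)}=1+\frac{\delta_1+\delta_2(y(u)-\mu)}{y'(u)},\qquad
\delta_1=\tilde\tau\{\tilde s+\tilde\xi(\mu-\tilde\mu)\}-\tau s,\quad\delta_2=\tilde\tau\tilde\xi-\tau\xi.\label{eq:psi}
\end{equation}
Put $\delta=|\delta_1|+|\delta_2|$ and $\psi_0=\psi(0)$. Both tend to $0$. On fixed discs,
\[
\psi(u)=u+\psi_0-\delta_1E_1(u)-\delta_2E_2(u)+O(\delta^2),
\]
where $E_1$ and $E_2$ are the primitives of $1/y'$ and $(y-\mu)/y'$ that vanish at $0$. The functions $1,E_1,E_2$ form a basis of the space $\mathcal E$ spanned by $1,u,e^{-\tau\xi u}$ if $\xi\neq0$, and by $1,u,u^2$ if $\xi=0$.

The zeros of $\Phi$ are simple, because $\Phi'=\varphi$ does not vanish. They include a sequence along which $\mathrm{Re}\,\zeta\sim\mathrm{Im}\,\zeta\to+\infty$ (Olver et al. (2010), Section 7.13(ii)). Along its translate by $w_1$, the three functions that span $\mathcal E$ have moduli of different orders, so no non-zero element of $\mathcal E$ vanishes on this translate. We can therefore choose three zeros $\zeta_1,\zeta_2,\zeta_3$ such that evaluation at the points $u_j=w_1+\zeta_j$ is injective on $\mathcal E$. For almost every $z$, no $w_1-w_i$ with $i\geq2$ is a difference of two zeros of $\Phi$. Each $u_j$ is then a simple zero of $\Pi$.

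By (\ref{eq:complex}), $\Pi-\tilde\Pi\circ\psi$ is uniformly bounded on any fixed disc centered at $0$. On the real diameter its modulus is at most $\varepsilon$. Take the disc so large that, in each half-disc, the diameter has harmonic measure at least $1/2$ from the points $u_j$ lying there. The two-constants theorem (Ransford (1995), Section 4.3) gives $\tilde\Pi(\psi(u_j))=O(\varepsilon^{1/2})$.

Now $\tilde\Pi\to\Pi$ locally uniformly, $\Pi'(u_j)\neq0$, and $\tilde\Pi$ vanishes at $\tilde w_1+\zeta_j$. Both this point and $\psi(u_j)$ tend to $u_j$. Hence $\psi(u_j)=\tilde w_1+\zeta_j+O(\varepsilon^{1/2})$, that is,
\[
(\psi_0+w_1-\tilde w_1)-\delta_1E_1(u_j)-\delta_2E_2(u_j)=O(\varepsilon^{1/2}+\delta^2),\qquad j=1,2,3.
\]
By the choice of the $u_j$, $\delta=O(\varepsilon^{1/2}+\delta^2)$, and so $\delta=O(\varepsilon^{1/2})$.

On $[0,2\ell]$ the right-hand side of the first identity in (\ref{eq:psi}) is $1+O(\delta e^{C\ell})$. Thus $\psi$ is defined on this interval and equals $u+\psi_0+O(\varepsilon^{1/3})$ there. With (\ref{eq:H}), we obtain
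\begin{equation}
|\Pi(u)-\tilde\Pi(u+\psi_0)|\leq Ce^{-4\ell^2},\qquad0\leq u\leq2\ell.\label{eq:step1}
\end{equation}

\medskip
\noindent\textit{Step 2: continuation from the upper tail to low levels.}
Let $\Delta(u)=H(u)-\tilde H(u+\psi_0)$, and consider the subharmonic function $g(u)=\log|\Delta(u)e^{u^2/2}|$. By (\ref{eq:complex}),
\begin{equation}
g(a+\mathrm ib)\leq a_-^2/2+C|a|+C.\label{eq:g1}
\end{equation}
On the real line, $|1-\Pi-H|\leq H^2/2$, and likewise for $\tilde\omega$. Together with (\ref{eq:complex}) and (\ref{eq:step1}), this gives
\begin{equation}
g(u)\leq-\ell^2/2+C\ell,\qquad\ell\leq u\leq2\ell.\label{eq:g2}
\end{equation}

For $0\leq\kappa\leq1/4$, let $\varpi_\kappa$ be the harmonic measure of the slit $[1,2]$ in the rectangle $(-2\kappa,3)\times(-1,1)$ with this slit removed. On the segments $[1/2,1]$ and $1/2+\mathrm i[-1/2,1/2]$ we have $\varpi_\kappa\geq\varpi_0\geq c_1$, where $c_1\in(0,1]$ is an absolute constant. The maximum principle in $(-2\kappa,1/2)\times(-1/2,1/2)$ gives
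\[
\varpi_\kappa(a+\mathrm ib)\geq c_1\frac{\sinh(\pi(a+2\kappa))\cos(\pi b)}{\sinh\pi}.
\]
Hence $\varpi_\kappa\geq c_2\kappa$ on $[-\kappa,1]$, with $c_2=c_1\pi/\sinh\pi$. We fix $\kappa=c_2/8$ and dilate the slit rectangle by $\ell$. By (\ref{eq:g1}), (\ref{eq:g2}) and the two-constants theorem, on $[-\kappa\ell,\ell]$,
\[
g\leq2\kappa^2\ell^2-c_2\kappa\ell^2/2+C\ell=-2\kappa^2\ell^2+C\ell .
\]
Therefore, eventually,
\begin{equation}
|H(u)-\tilde H(u+\psi_0)|\leq e^{-\kappa^2\ell^2},\qquad-\kappa\ell\leq u\leq\ell.\label{eq:step2}
\end{equation}

\medskip
\noindent\textit{Step 3: conclusion.}
Take $u=-\kappa\ell$ and $u=-\kappa\ell+1$. Since $\tilde\tau\to\tau$, (\ref{eq:H}) and (\ref{eq:step2}) give, at both points,
\[
(\tilde\tau-\tau)u+\tilde\tau\psi_0-(\tilde\tau^2-\tau^2)/2=O(e^{-\kappa\tau\ell/4}).
\]
By subtraction, $\tilde\tau-\tau=O(e^{-\kappa\tau\ell/4})$. It follows that $\psi_0=O(\rho)$, where $\rho=\ell e^{-\kappa\tau\ell/4}$. Next,
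\[
\tilde T(\mu)=\tilde\tau\psi(\tau/2)-\tilde\tau^2/2=O(\rho),
\]
so that $\tilde\mu-\mu=O(\rho)$. The bounds on $\delta_2$ and $\delta_1$ then give $\tilde\xi-\xi=O(\rho)$ and $\tilde s-s=O(\rho)$.

Set $r=\kappa\tau\ell/10$, which corresponds to $c_0=\kappa/(10\sqrt{12})$. Since $\rho=o(e^{-r})$, the first bound is proved. For $1\leq k\leq r$, let $u=-k/\tau+\tau/2$ and $\tilde u=-k/\tilde\tau+\tilde\tau/2$. Then $u\in[-\kappa\ell,\ell]$ and $\tilde u-(u+\psi_0)=O(\rho)$. By (\ref{eq:H}) and (\ref{eq:step2}),
\[
e^{-k/2}|\tilde H(\tilde u)-H(u)|\leq e^{-\kappa^2\ell^2}+Ce^{k/2}\rho=o(e^{-r}),
\]
uniformly in $k$. This is the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:dichotomy}}

\begin{proof}[Proof of (i)]
Fix a countable set of parameters, of any types. Say that a quantity, which may depend on $\theta$ and on the hidden variables, is \textit{observable} if one measurable function of the data is a.s.\ equal to it under each of these parameters. Limits in probability of observable quantities are observable, by a diagonal extraction of a.s.\ convergent subsequences. We also use the Lusin-Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Fix $x_0\in\Cu$, and write $h$, $T$ and $z$ for $h_{x_0}$, $T_{x_0}$ and $z(x_0)$.

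\medskip
\noindent\textit{Step 1: the type is observable.}
Apply Proposition \ref{pr:local} to $n$ sites within distance $1/n$ of $x_0$. It shows that $G_{x_0}$ is observable. This function takes values in $(0,1)$ exactly when $\tau>0$, which identifies type (N).

When $\tau=0$, the field $X$ is continuous in probability and has continuous marginal distribution functions. Its nearest-neighbor interpolant from the first $N$ sites converges to it in $\PP\otimes\nu_n$-measure. Hence $X(x_0)$, $\nu_n\{X<a\}$ and $\nu_n\{X>b\}$ are observable. Consider the event that, for some rational $b>X(x_0)$, $\nu_n\{X>b\}>0$ for all large $n$. It has probability $0$ for type (C). It has probability $1$ for type (U), because $V_1$ is essentially unbounded above on each ball. We can thus treat each type separately.

\medskip
\noindent\textit{Step 2: type (N).}
Since $G_{x_0}$ is observable, so is $\omega(x_0)$, by Proposition \ref{pr:inverse}(i).

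\medskip
\noindent\textit{Step 3: type (U).}
For $a<b$, we claim that
\[
\I[\nu_n\{X<a\}>\nu_n\{X>b\}]\toP J(a,b):=\I[D(T(a))<T(b)-z_1],
\]
where $D(-\infty)=\infty$ and $D(\infty)=0$. Indeed, $T_x(y)\to T(y)$ in $[-\infty,\infty]$ as $x\to x_0$, and both indicators in Theorem \ref{th:max} are non-decreasing in each level. If $T(a)$ and $T(b)$ are finite, we apply that theorem at slightly lower and slightly higher levels, and use (\ref{eq:null}). If $T(a)=-\infty$, then $T(b)<\infty$. We bound the indicator from above using finite levels, and let the lower level tend to $-\infty$, which gives the limit $0$. If $T(b)=\infty$, then $T(a)>-\infty$, and a bound from below gives the limit $1$ in the same way.

The family $(J(a,b))$, indexed by rational $a<b$, is therefore observable. We show that it determines $h$ and the strictly decreasing sequence $z\in\mathcal Z$. Write $h(\R)=(y_-,y_+)$ and $y_i=h(z_i)$. For rational $a$,
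\[
b^*(a):=\inf\{b>a:\ b\text{ rational},\ J(a,b)=1\}=
\begin{cases}
\infty&\text{if }a\leq y_-,\\
h\big(z_1+D(T(a))\big)&\text{if }y_-<a<y_1,\\
a&\text{if }a\geq y_1.
\end{cases}
\]
In the middle case $a<b^*(a)<\infty$. Hence $b^*$ determines $y_-$, $y_1$, and $y_+=\lim_{a\downarrow y_-}b^*(a)$. Its continuous extension to $(y_-,y_1)$ fails to be twice differentiable exactly at the points $y_i$, $i\geq2$.

So if $(\tilde h,\tilde z)$ gives the same family, then $\tilde h$ has the same range as $h$, and $\tilde h(\tilde z_i)=h(z_i)$ for all $i$. By (\ref{eq:affine}), $\tilde z_i=\lambda z_i+\lambda'$. Both sequences are $-\log i+o(1)$, so $\lambda=1$ and $\lambda'=0$. Consequently $\mu(x_0)$, $s(x_0)$, $\xi(x_0)$ and $z(x_0)$ are observable.

\medskip
\noindent\textit{Step 4: the semi-variogram.}
For types (U) and (N), Proposition \ref{pr:vario} with $v=1$ now shows that $\gamma(x-x')$ is observable for all $x,x'\in\Cu$. Take $\{\theta,\theta'\}$ as the countable set. The two parameters differ in their type, in $\tau$, in a marginal parameter at some point, or in $\gamma$ at some lag. In each case, some statistic is a.s.\ equal to different constants under $\PP_\theta$ and $\PP_{\theta'}$.
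\end{proof}

\begin{proof}[Proof of (ii)]
We work with continuous functions on the closure of $\Cu$. Since $\E[\sup_{\Cu}e^W]<\infty$, we have $\Lambda\{Z:\sup Z>b\}<\infty$ for every real $b$. Let $M_k=\bigvee_{i\leq k}Z_i$. Almost surely, $\log\eta=M_k$ for all large $k$. Moreover, for each $k$, the event $\{\log\eta=M_k\}$ has positive probability given $(U_i,W_i)_{i\leq k}$. Indeed, it occurs as soon as the Poisson process of the remaining functions has no point in the set $\{\sup Z>\inf M_k\}$, which has finite intensity.

It follows that a measurable set is null for the law of $\log\eta$ if and only if it is null for the law of every $M_k$. The same holds for $\log\eta+t$ and the $M_k+t$. The vector $(\log U_i)_{i\leq k}$ has a positive density on the cone of decreasing vectors, so $M_k$ and $M_k+t$ have equivalent laws. This proves the first assertion.

The argument also covers the Mat\'ern example of Section 4.3. There we replace $W_i-\gamma$ by a stationary Mat\'ern field minus half its variance, which does not change the law of $\eta$. The laws of $M_k$ in the two models are then equivalent.

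For the second assertion, let $Z'=\epsilon+W'-\gamma$, where $\epsilon$ is standard Gaussian and $W'$ is a copy of $W$, independent of each other and of $\{Z_i\}$. The law of $Z'$ is absolutely continuous with respect to $\Lambda$. By the Slivnyak-Mecke formula, the law of $\{Z_i\}\cup\{Z'\}$ is absolutely continuous with respect to that of $\{Z_i\}$. An almost sure expression of $z_2(x)$ in terms of the data would therefore remain valid after adding $Z'$.

Let $Z_*$ be the spectral function that is largest at $x$, and let $\delta=(z_1(x)-z_2(x))/2$. The function $Z_*-\delta$ belongs a.s.\ to the support of the law of $Z'$. Hence $\|Z'-(Z_*-\delta)\|_\infty<\delta$ with positive probability. On this event, adding $Z'$ changes $z_2(x)$ and leaves the data unchanged, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:rates}}

\begin{proof}[Proof of (i)]
We first show that
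\begin{equation}
\PP\big[\|\hat G_{N,x}-G_x\|_\infty\leq\varepsilon_N\big]\to1.\label{eq:unif}
\end{equation}
Let $y=h_x(t)$, with $|t|\leq L_N:=(\log N)^{2/3}$. Then $|y|\leq N^{o(1)}$, and $1+\xi(x)(y-\mu(x))/s(x)=e^{\xi(x)t}\geq N^{-o(1)}$. The derivatives of $T(y)$ with respect to $(\mu,s,\xi)$ are therefore at most $N^{o(1)}$ within distance $O(N^{-\beta/(2d)})$ of the true values. By (A1), (A2) and Proposition \ref{pr:local}, uniformly in $t$,
\[
\E|\hat G_{N,x}(y)-G_x(y)|\leq N^{-1/4}+N^{-\beta/(2d)+o(1)}=O(N^{-\beta/(4d)}).
\]
We sum this bound over a grid of $[-L_N,L_N]$ with mesh of order $N^{-\beta/(8d)}$. The expected maximal error on the grid is at most $N^{-\beta/(8d)+o(1)}$. By (\ref{eq:H}), a.s., the increments of $G_x\circ h_x$ between neighboring grid points satisfy the same bound. By (\ref{eq:G}) and (\ref{eq:complex}), $G_x(h_x(-L_N))$ and $1-G_x(h_x(L_N))$ are a.s.\ $o(1/N)$. Monotonicity gives (\ref{eq:unif}).

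Let $K$ be an a.s.\ finite random integer such that $\omega(x)\in\Omega_K$. On the event in (\ref{eq:unif}), we have $\hat\omega(x)\in\Omega_K$ and $\|G_{\hat\omega(x)}-G_{\omega(x)}\|_\infty\leq2\varepsilon_N$. With probability tending to one, Proposition \ref{pr:inverse}(ii) thus applies at $x$, and likewise at $x'$, with
\[
r=c_0\tau\sqrt{\log(1/(2\varepsilon_N))}\sim\sqrt{13/12}\;c\tau\sqrt{\log N}.
\]
This proves the first bound.

With probability tending to one, $K_N\leq r$, and $K_N$ differs by at most $1$ from the deterministic integer $\lceil c\tau\sqrt{\log N}\rceil$. Proposition \ref{pr:vario}, with $v=\tau$, gives
\[
Q_{K_N}=q(\tau,\gamma(x-x'))+O_\PP((\log N)^{-1/4}).
\]
By Proposition \ref{pr:inverse}(ii), the square root of the right-hand side of (\ref{eq:gammahat}) differs from $Q_{K_N}^{1/2}$ by at most $2e^{-r}$. Finally, $q$ is smooth near $(\tau,\gamma(x-x'))$ and $\partial q/\partial g>0$. The second bound follows.
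\end{proof}

\begin{proof}[Proof of (ii)]
Consider the Poisson process of the vectors $(Z_i(x_j)+\tau\epsilon_i(x_j)-\tau^2/2)_{j\leq N}$, $i\geq1$. Passing from $\theta$ to $\theta^t$ amounts to multiplying its intensity by $e^t$, while keeping the maps $h_x$.

Let $b_N=-\log(2\log N)$. Under both $\theta$ and $\theta^{t_N}$, all $N$ coordinatewise maxima exceed $b_N$ with probability at least $1-1/N$. On this event, the data are a function of the points that have a coordinate above $b_N$. Under $\theta$, the mean number of these points is
\[
\lambda_N=2\log N\;\E\Big[\max_{j\leq N}e^{W(x_j)-\gamma(x_j)+\tau\epsilon(x_j)-\tau^2/2}\Big]\leq C(\log N)\,e^{\tau\sqrt{2\log N}}.
\]
Here we used that $\E[\sup_{\Cu}e^W]<\infty$, because $W$ has a continuous version under (A1). We also used the Gaussian concentration bound $\E[e^{\tau\max_{j\leq N}\epsilon(x_j)}]\leq e^{\tau\sqrt{2\log N}+\tau^2/2}$.

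The two restricted Poisson processes have Hellinger affinity $\exp\{-\lambda_N(e^{t_N/2}-1)^2/2\}$. It tends to $1$, because $\lambda_Nt_N^2=O(1/\log N)$. Hence the total variation distance tends to $0$. For fixed $t$, the return levels $h_x(t)$ and $h_x(t+t_N)$ differ by $(h_x'(t)+o(1))t_N$, with $h_x'(t)>0$. This gives the last assertion.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. \textit{Ann. Statist.} 38.
\item Belyaev, Yu. K. (1961). Continuity and H\"older's conditions for sample functions of stationary Gaussian processes. \textit{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 2.
\item Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. \textit{Invent. Math.} 30.
\item Chatterjee, S. (2014). \textit{Superconcentration and Related Topics}. Springer.
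\item Chenavier, N. and Robert, C. Y. (2022). Fixed-domain asymptotic properties of maximum composite likelihood estimators for max-stable Brown-Resnick random fields. arXiv:2209.09296.
\item Chenavier, N. and Robert, C. Y. (2025). Asymptotic properties of maximum composite likelihood estimators for max-stable Brown-Resnick random fields over a fixed-domain. arXiv:2503.05880, revised in 2026.
\item Dombry, C. and \'Eyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. \textit{Electron. J. Probab.} 18.
\item It\^o, K. and Nisio, M. (1968). On the oscillation functions of Gaussian processes. \textit{Math. Scand.} 22.
\item Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \textit{Ann. Probab.} 37.
\item Mai, J.-F. (2020). Canonical spectral representation for exchangeable max-stable sequences. \textit{Extremes} 23.
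\item Marcus, M. B. and Rosen, J. (2006). \textit{Markov Processes, Gaussian Processes, and Local Times}. Cambridge University Press.
\item Milman, V. D. (1971). A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. \textit{Funct. Anal. Appl.} 5.
\item Nelson, E. (1973). The free Markoff field. \textit{J. Funct. Anal.} 12.
\item Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). \textit{NIST Handbook of Mathematical Functions}. Cambridge University Press.
\item Ransford, T. (1995). \textit{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Reich, B. J. and Shaby, B. A. (2012). A hierarchical max-stable spatial model for extreme precipitation. \textit{Ann. Appl. Stat.} 6.
\item Robert, C. Y. (2020). Power variations for a class of Brown-Resnick processes. \textit{Extremes} 23.
\item Stein, M. L. (1999). \textit{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.
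\item Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. \textit{J. R. Stat. Soc. Ser. B} 83.
\item Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \textit{J. Amer. Statist. Assoc.} 99.
\end{list}

\end{document}
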